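# When One Pass Equals Many: Characterizing Exact Implicit Bias via Orthogonal Recursive Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear models, the ORFit algorithm of Min, Cho and Azizan visits each datapoint once and returns exactly the solution of multi-pass gradient descent. We determine the nonlinear models for which such an identity holds. We consider analytic models, trained in continuous time near a random initialization with any data-independent analytic preconditioner. Under a nondegeneracy condition that cannot be dropped, four properties are equivalent: one-pass learning is independent of the data order; one pass equals many passes; repeating a datapoint has no effect; and gradient flow minimizes some implicit regularizer. They hold precisely when training solves a mirror descent problem for a generalized linear model in disguise, in which the mirror potential itself may appear as one extra weight. No linear structure is assumed in advance. As a consequence, networks with an analytic non-polynomial activation, of any depth and with input dimension and widths at least two, have no exact implicit regularizer at almost every initialization, whatever the preconditioner. Two datapoints witness the failure, and we compute its size.

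## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training procedure decides which fit is used for prediction. This matters when data arrives in a stream. A learner that fits each datapoint once may remember all of them and still predict differently from a learner that iterates over the whole dataset.

For linear models there is no such difference. Min, Cho and Azizan [1] introduced Orthogonal Recursive Fitting (ORFit), which builds on orthogonal gradient descent [2] and fits each new datapoint by a step orthogonal to the earlier gradients. They proved that one pass yields the interpolant closest to the initialization, which is also the limit of multi-pass stochastic gradient descent. For nonlinear models, their guarantee concerns linearized constraints. This leaves open the question:

> *For which nonlinear models does one pass learn the same predictor as many passes?*

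The linear identity rests on an *implicit regularizer*, a fixed function that training minimizes among all interpolants. Such functions are known for mirror descent [3, 4], diagonal linear networks [5], certain linear networks after a change of time [6], and commuting reparameterizations of linear models [7]. Near the initialization, a regularizer describes general nonlinear models approximately [8].

Negative results have been more specific. Vardi and Shamir [9] ruled out informative regularizers for a ReLU neuron and for a ReLU network with one hidden neuron. Razin and Cohen [10] ruled out norms for matrix factorization. Li, Wang, Lee and Arora [7] gave a necessary Lie bracket condition for a reparameterized flow to be a mirror flow. To our knowledge, it was not known which models admit a regularizer of any kind, or whether mirror descent is the only mechanism that produces one.

### 1.1 Contributions

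- We extend ORFit to a flow with zero forgetting on nonlinear models. Its independence of the data order and the existence of an implicit regularizer lead to the same conservation law. (§3)
- We classify the models with these properties. They have the form $\sigma_x(\phi(x)^\top u-b(x)Q(u))$, where the convex function $Q$ is also the regularizer. For models not of this form, we compute the leading gap between one pass and many. (§4)
- We show that neither the term $b(x)Q(u)$ nor our nondegeneracy condition can be removed. (§5)
- We prove that smooth neural networks lie outside the class, for every preconditioner. (§6)

### 1.2 Connections to Related Notions

Csiszár [11] derived Bregman projections from axioms on selection rules, with linear constraints given in advance. Here the linear structure is a conclusion. Lee and Toner [12] showed that an online gradient learner whose per-example flows commute has a loss of exponential-family form. Our hypothesis concerns only the final interpolating predictor, so the flows need not commute and the final parameters may depend on the order. Lie brackets have also been used to count conservation laws of training [13]. One algebraic step below, Lemma A.2(ii), is an elementary form of Green's strong Castelnuovo lemma [14]; see [15] for related results on integrable forms.

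## 2 Preliminaries

### 2.1 Models and Tangent Features

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^p$ be open and connected, and let $f:\mathcal X\times\mathcal W\to\mathbb R$ be real analytic. We write $f_x=f(x;\cdot)$ and call $f(\cdot;w)$ the *predictor*. We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

Fix an analytic, symmetric, positive-definite preconditioner $P(w)$. Then
$$V_x=P\,\nabla f_x$$
is the gradient of $f_x$ for the inner product $a^\top P^{-1}a'$, to which orthogonality in $\mathcal W$ always refers. Ordinary gradient descent has $P=I$, and mirror descent has the inverse Hessian of its potential. Vector fields act on functions by differentiation, so the tangent kernel is $k(x,x')=V_xf_{x'}$.

The space $\mathcal T_w$ of *tangent features* is spanned by the functions $x\mapsto\partial f(x;w)/\partial w_j$. Let $n=\max_w\dim\mathcal T_w$.

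**Definition 2.1.** An $n$-dimensional space of analytic functions on $\mathcal X$ is *rich* unless, on some nonempty open set, it equals $\operatorname{span}\{c,c\psi,\dots,c\psi^{n-1}\}$ for scalar analytic functions $c,\psi$. A parameter $w$ is *regular* if $\mathcal T_w$ has dimension $n$ and is rich.

Thus we exclude only weighted polynomials in a single variable. Richness implies $n\ge3$, and it holds whenever two ratios of tangent features have independent differentials at some input. **We assume that a regular parameter exists.** The regular parameters then form an open set of full measure (Lemma A.1).

Near a regular $w_0$, choose $n$ inputs with independent gradients, and let $\pi(w)\in\mathbb R^n$ list the predictions at these inputs. Since $n$ is the maximal rank, on a small neighborhood of $w_0$ we have
$$f_x(w)=F_x(\pi(w)),$$
with $F$ analytic. The image $N$ of this neighborhood parameterizes the nearby predictors one-to-one. We take it connected and shrink it when needed.

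### 2.2 Multi-Pass Learning

Inputs $x_1,\dots,x_K$ are *independent at $w_0$* if their Gram matrix $G=(k(x_i,x_j))$ is invertible there. Given labels $y_i$ and positive integer multiplicities $m_i$ (by default $1$), multi-pass learning is the gradient flow
$$\dot w=-\sum_i m_i r_i\,V_{x_i},\qquad r_i=f_{x_i}(w)-y_i. \tag{1}$$

Put $M=\operatorname{diag}(m_i)$ and $\varepsilon_i=y_i-f_{x_i}(w_0)$. The residual obeys $\dot r=-G(w)Mr$. For independent inputs and small $\varepsilon$, it decays exponentially, and the flow reaches an interpolant along a path of length $O(\|\varepsilon\|)$. The same estimate holds on a complex neighborhood, so the limit is analytic in the initialization and the labels.

A property of training holds *locally at $w_0$* if, for all inputs independent at $w_0$ and all multiplicities under consideration, it holds for all sufficiently small $\varepsilon$.

## 3 Orthogonal Recursive Fitting for Nonlinear Models

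### 3.1 The ORFit Flow

The *ORFit flow* processes $i=1,\dots,K$ in turn. At stage $i$, it moves along the component of $V_{x_i}(w)$ orthogonal to $V_{x_1}(w),\dots,V_{x_{i-1}}(w)$ until $f_{x_i}(w)=y_i$. Earlier predictions remain exactly constant. For a linear model and $P=I$, this is ORFit without a memory limit. Its output is again analytic in the initialization and the labels.

Both this flow and (1) are *training paths*, meaning solutions of $\dot w=\sum_i a_i(t)V_{x_i}(w)$. Their length $\int\sum_i|a_i|\,dt$ is $O(\|\varepsilon\|)$.

### 3.2 A Conservation Law

For inputs independent at $w$, let $Y^\perp$ be the component of a vector $Y$ orthogonal to $V_{x_1}(w),\dots,V_{x_K}(w)$. Consider the following condition.

**(B)** For every $w$, all inputs independent at $w$, and every iterated Lie bracket $Y$ of $V_{x_1},\dots,V_{x_K}$, we have $Y^\perp f_x(w)=0$ for all $x$.

We write **(B2)** for its simplest case, $K=2$ and $Y=[V_{x_1},V_{x_2}]$.

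If the data order is irrelevant, then any datapoint can be processed first, so the final prediction is conserved along every $V_{x_i}$. This observation leads to the next lemma, proved in Appendix B.

**Lemma 3.1.** *(i) Suppose that, locally on a set of initializations of positive measure, the predictor of the ORFit flow is independent of the order. Then (B) holds. The same is true if the predictor of (1) is unchanged by listing one datapoint twice.*

*(ii) Suppose (B) holds, $w_0$ is regular, and $x_1,\dots,x_K$ are independent at $w_0$. Then the final predictor of a sufficiently short training path from $w_0$ is determined by its values at $x_1,\dots,x_K$.*

## 4 Theoretical Results

### 4.1 Characterizing the Models

Our main result is the following classification, proved in Appendix D.

**Theorem 4.1.** *Consider these properties, understood locally at a regular initialization $w_0$.*

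**(a)** *The predictor of the ORFit flow does not depend on the order of the data.*

**(b)** *The ORFit flow and gradient flow return the same predictor.*

**(c)** *The predictor of gradient flow is unchanged when one datapoint is listed twice.*

**(d)** *There is a function $R:N\to\mathbb R$ such that gradient flow, with any multiplicities, returns the unique minimizer of $R$ among the interpolants in $N$.*

**(e)** *There are analytic coordinates $u$ on $N$, vanishing at the initial predictor, and an analytic $Q$ with $Q(0)=0$, $\nabla Q(0)=0$ and $\nabla^2Q\succ0$, such that (d) holds with $R=Q$. Moreover, for each $x$ with $V_x(w_0)\ne0$ and all $w$ near $w_0$,*
$$f(x;w)=\sigma_x\big(\phi(x)^\top u-b(x)\,Q(u)\big),\qquad u=u(\pi(w)), \tag{2}$$
*where $\phi(x)\in\mathbb R^n\setminus\{0\}$, $b(x)\in\mathbb R$, and $\sigma_x$ is a scalar analytic function with nonzero derivative.*

*If one of these properties holds on a set of initializations of positive measure, then all of them hold at every regular initialization.*

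The function $R$ may depend on $w_0$ and need not even be continuous. A regularizer on parameters is also covered: if all its minimizers share one predictor, then (c) holds.

**Remark 4.1 (Other one-pass learners).** The ORFit flow uses fresh gradients of old datapoints, but the conclusion does not depend on this idealization. Take any learner that interpolates its stream and makes no update on a datapoint it already fits. Appending a duplicate does not change its output. If it always agrees with gradient flow, then (c) holds.

Conversely, under (2) each datapoint imposes a fixed linear constraint on $(u,Q(u))\in\mathbb R^{n+1}$. A learner can keep an orthonormal basis of these constraints, as ORFit does, and minimize $Q$ without revisiting any data.

The linear structure comes from a pointwise rigidity statement, proved in Appendix C. Let $E_w=\operatorname{span}\{V_x(w):x\in\mathcal X\}$. The isomorphism $d\pi:E_w\to\mathbb R^n$ induces an inner product $g_w$ on the tangent space of $N$ at $\pi(w)$.

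**Lemma 4.2.** *If (B2) holds at a regular $w$, then at $\pi(w)$*
$$D^2F_x=\Gamma(dF_x)+\mu(x)\,g_w+\nu(x)\,dF_x\otimes dF_x \tag{3}$$
*whenever $dF_x\neq0$. Here $\Gamma$ is a linear map into symmetric bilinear forms, independent of $x$, and $\mu,\nu$ are scalar functions.*

The three terms correspond to the change of coordinates, the term $b(x)Q(u)$, and the link $\sigma_x$.

The linear result in [1] identifies parameter vectors as well as predictors. This stronger identity also determines the dynamics.

**Corollary 4.3.** *The following are equivalent.*

1. *The ORFit flow and gradient flow return the same parameter vector, locally on a set of initializations of positive measure.*
2. *Every regular $w_0$ lies on an $n$-dimensional submanifold, tangent to all $V_x$, with coordinates $u$ as in (e) in which the metric is a positive function times $\nabla^2Q(u)$.*

*In that case, gradient flow on a loss $L$ is the time-changed mirror flow $\frac{d}{dt}\nabla Q(u)=-\rho(u)\nabla_uL$, with $\rho>0$.*

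### 4.2 The Gap Between One Pass and Many

Take two inputs independent at $w_0$ and a test input $x$, and define
$$\kappa=\frac{[V_{x_1},V_{x_2}]^\perp f_x}{\det G},$$
evaluated at $w_0$. Assign $M=\operatorname{diag}(m_1,m_2)$ to gradient flow. Assign $M=\operatorname{diag}(1,0)$ and $M=\operatorname{diag}(0,1)$ to the ORFit flow in the orders $(1,2)$ and $(2,1)$. One formula then covers all these procedures; Appendix E contains the proof.

**Theorem 4.4.** *The final prediction at $x$ equals*
$$\Psi(\varepsilon)-\kappa\,\frac{\det(\varepsilon,\;GM\varepsilon)}{2\operatorname{tr}(GM)}+O(\|\varepsilon\|^3), \tag{4}$$
*where the quadratic polynomial $\Psi$ is the same for all the procedures. If $\kappa\ne0$ and $G_{12}\ne0$, then (a)–(d) fail at $w_0$. In fact, no regularizer describes gradient flow even on datasets of at most two distinct points with unit multiplicities.*

*If the model fails to have the form (2) at some regular parameter, then $\kappa\ne0$ and $G_{12}\neq0$ for almost every $(w_0,x_1,x_2,x)$.*

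To second order, the multi-pass prediction is therefore a weighted average of the two one-pass predictions, with weights proportional to $m_1G_{11}$ and $m_2G_{22}$.

## 5 Examples

### 5.1 The Extra Weight Is Needed

Linear models, diagonal linear networks and single neurons with a strictly monotone activation have the form (2) with $b=0$.

Now take $f(x;w)=\exp(-\|x-w\|^2/2)$ with $d\ge3$ and $P=I$. This is (2) with
$$u=w-w_0,\qquad Q=\tfrac12\|u\|^2,\qquad \phi(x)=x-w_0,\qquad b=1.$$
Training keeps $u$ in the span of the $\phi(x_i)$, so (a)–(e) hold. No representation with $b=0$ exists. In such a representation, two gradients that are parallel at $w_0$ would stay parallel nearby. This fails for two distinct inputs collinear with $w_0$.

### 5.2 Richness Is Needed

For $x\in(-1,1)$, consider the network
$$f(x;w)=a_0+\sum_{j=1}^J\frac{a_j}{x-p_j},\qquad a_j>0\ (j\ge1),\quad p_1>\dots>p_J>1.$$
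With $D(x)=\prod_j(x-p_j)$, its tangent features are the polynomials of degree at most $2J$ divided by $D^2$. This space is not rich.

Choose the metric $\|\delta w\|^2=\int_{-1}^1(\delta f)^2D^2$, where $\delta f$ is the induced change in the predictor. The moments $z_l=\int_{-1}^1t^lf(t;w)\,dt$, for $0\le l\le2J$, are local coordinates. Pairing $V_x$ with the direction $\delta f=t^l/D^2$ gives
$$V_xz_l=x^l/D(x)^2.$$
Training on $K$ inputs thus keeps $z$ in a fixed $K$-dimensional affine space, which contains only one nearby interpolant. Hence (a)–(c) hold. Yet for $J\ge3$ the model is not of the form (2), as shown in Appendix F.

## 6 Application to Deep Learning

Most architectures end in an affine layer,
$$f(x;w)=a_0+a^\top h(x;w'),\qquad w=(a_0,a,w'). \tag{5}$$
The freedom to shift and scale the output eliminates both nonlinear terms in (3). This gives the next result, proved in Appendix F.

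**Theorem 6.1.** *Let $h$ be analytic, with $\partial h/\partial x$ of rank at least two somewhere. Suppose the predictors (5) do not all lie in one finite-dimensional vector space. Then there is a set of initializations of full measure, independent of $P$, at each of which $\kappa\neq0$ and $G_{12}\ne0$ for almost every $(x_1,x_2,x)$. At each such initialization, one pass differs from many passes, and no exact implicit regularizer exists.*

The hypotheses hold for every fully connected network with biases, at least one hidden layer, input dimension and hidden widths at least two, and an analytic non-polynomial activation $\varsigma$. Examples are tanh, sigmoid, softplus, GELU and SiLU. For the rank condition, route two input coordinates through separate units.

For the dimension condition, let $\chi$ be a nonconstant input to the last hidden layer. A finite-dimensional space containing all $\varsigma(t\chi+t')$ also contains their $t$-derivatives at $t=0$. It would therefore contain every power of $\chi$, which is impossible.

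Linearization makes one pass and many passes agree up to $O(\|\varepsilon\|^2)$. By (4), this order is sharp for each such network. A larger finite width or a different preconditioner may change the constant, but cannot make it zero.

## 7 Conclusion

We classified the nondegenerate analytic models for which one pass equals many passes. They are exactly the models with an implicit regularizer, and they have the form (2). Smooth neural networks are not among them.

The classification is local and concerns scalar outputs and continuous time. Locality strengthens the impossibility results, since a global regularizer is also a local one. We do not treat ReLU networks, limits such as vanishing initialization or infinite width, or the margin asymptotics of classification. It also remains open to classify the models that are not rich, where Section 5.2 shows that moving features and order independence can coexist.

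## Appendix A: Rich Spaces

Let $\mathcal T$ be an $n$-dimensional space of analytic functions on $\mathcal X$. For almost every $(x_1,\dots,x_n)$, it has a basis $t_1,\dots,t_n$ with $t_j(x_i)=\delta_{ij}$.

**Lemma A.1.** *$\mathcal T$ is rich if and only if $n\ge3$ and, for some such tuple, any three of $1/t_1,\dots,1/t_n$ are linearly independent. In that case almost every tuple works. The set of regular parameters is open, and has full measure if it is nonempty.*

*Proof.* Independence of $1/t_i,1/t_j,1/t_k$ is equivalent to that of $t_it_j,t_jt_k,t_kt_i$. By Cramer's rule, it is expressed by the nonvanishing of an analytic determinant in the tuple and three evaluation points. By symmetry, it either holds for all triples at almost every tuple or always fails.

If it always fails, put $\psi=t_1/t_2$. Then $1/t_j=(\alpha_j+\beta_j\psi)/t_1$ for constants $\alpha_j,\beta_j$. Hence $t_j=c\prod_{i\ne j}(\alpha_i+\beta_i\psi)$, where $c=t_1/\prod_i(\alpha_i+\beta_i\psi)$, so $\mathcal T$ is not rich.

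Conversely, if $\mathcal T$ is not rich, take the tuple in the open set of Definition 2.1. Then $t_j$ is a constant multiple of $c\prod_{i\ne j}(\psi-\psi(x_i))$, and the reciprocals span at most two dimensions.

For $\mathcal T=\mathcal T_w$, write Cramer's rule using the kernel $k$, and multiply the determinant by the Gram determinant. The result is analytic in $w$ as well, and is nonzero for some inputs exactly when $w$ is regular. ∎

**Lemma A.2.** *Let $x\mapsto v_x$ take values in an $n$-dimensional space $E$, with coordinates spanning a rich space $\mathcal T$.*

*(i) If multiplication by a function $m$ maps a hyperplane of $\mathcal T$ into $\mathcal T$, almost everywhere, then $m$ is constant almost everywhere.*

*(ii) If $T:E\to\Lambda^2E$ is linear and $T(v_x)\wedge v_x=0$ for all $x$, then $T(v)=v\wedge\theta$ for a unique $\theta\in E$.*

*(iii) The hyperplanes spanned by $n-1$ of the $v_x$ include a nonempty open set of hyperplanes.*

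*Proof.* (i) The function $m$ is a ratio of analytic functions. Requiring $t,mt,\dots,m^{n-2}t$ to lie in the hyperplane imposes $n-1$ successive linear conditions on $t\in\mathcal T$. So some $t\ne0$ has $t,mt,\dots,m^{n-1}t\in\mathcal T$. If $m$ is nonconstant, these form a basis, contradicting richness.

(ii) Take a tuple from Lemma A.1 and put $v_i=v_{x_i}$, so that $v_x=\sum_jt_j(x)v_j$. The hypothesis at $x_i$ gives $T(v_i)=v_i\wedge\sum_{k\ne i}\theta_{ik}v_k$. Up to sign, the coefficient of $v_i\wedge v_j\wedge v_k$ in $T(v_x)\wedge v_x$ is
$$t_it_j(\theta_{ik}-\theta_{jk})+t_jt_k(\theta_{ji}-\theta_{ki})+t_kt_i(\theta_{kj}-\theta_{ij}).$$
The three products are independent, so $\theta_{ik}$ does not depend on $i$. These common values are the coordinates of $\theta$.

(iii) Fix independent $v_{x_2},\dots,v_{x_{n-1}}$. Then
$$\det(v_{x_1},\dots,v_{x_{n-1}},v_x)=t(x_1)t'(x)-t'(x_1)t(x)$$
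for independent $t,t'\in\mathcal T$. Since $t'/t$ is nonconstant, the $x$-differential at $x=x_1$ is nonzero for almost every $x_1$.

By symmetry, for almost every tuple the determinant changes sign near each $x_i$. Every nearby linear form on $E$ therefore vanishes at vectors $v_{x_i'}$ with $x_i'$ near $x_i$. These vectors remain independent. ∎

## Appendix B: Proof of Lemma 3.1

(i) Fix inputs that are independent somewhere, and hence almost everywhere. Choose $w_1$ where they are independent, such that every neighborhood of $w_1$ meets the given set in positive measure. Fix a test input $x$.

For each procedure being compared, the final prediction at $x$ is analytic in $(w,\varepsilon)$ near $(w_1,0)$. The Taylor coefficients in $\varepsilon$ agree on a set of $w$ of positive measure. Thus the procedures share one final prediction $\Phi(w,y)$.

We claim that $V_{x_i}\Phi=0$ for every $i$, with $y$ held fixed. For the ORFit flow, process datapoint $i$ first. Moving $w$ along $V_{x_i}$ does not change the endpoint of that stage, so it does not change $\Phi$.

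For gradient flow, $\Phi$ is constant along both the original flow and the flow with $m_i=2$. Subtracting the two equations gives $r_iV_{x_i}\Phi=0$. Since $r_i\ne0$ on a dense set, the claim follows.

Hence $Y\Phi=0$ for every iterated bracket $Y$. Fix $w$ near $w_1$ and set $y_i=f_{x_i}(w)$. On the manifold of interpolants, $\Phi=f_x$, and $Y^\perp(w)$ is tangent to this manifold. Therefore $Y^\perp f_x=Y^\perp\Phi=0$ at $w$. Finally, $\det G\cdot Y^\perp f_x$ extends analytically to $\mathcal W$, so it vanishes everywhere.

(ii) Nagano's theorem [16] states that a Lie algebra $\mathfrak g$ of analytic vector fields has, through each point, an immersed analytic submanifold $O$ with $T_wO=\mathfrak g(w)$ for all $w\in O$. Apply it at $w_0$ to the algebra generated by the $V_{x_i}$.

By (B), $\pi|_O$ has constant rank $K$ near $w_0$. It thus maps a neighborhood of $w_0$ in $O$ onto a $K$-dimensional submanifold of $N$. Since $G$ is invertible, the $F_{x_i}$ are local coordinates on this submanifold. Sufficiently short training paths stay in that neighborhood, which proves the claim. ∎

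## Appendix C: Proof of Lemma 4.2

Put $v_x=V_x(w)$, and let $H_x$ be the Riemannian Hessian of $f_x$, compressed to a self-adjoint operator on $E_w$. The Levi-Civita connection is torsion-free, and a vector changes no prediction exactly when it is orthogonal to $E_w$. So (B2) says
$$H_{x'}v_x-H_xv_{x'}\in\operatorname{span}(v_x,v_{x'}) \tag{6}$$
whenever $v_x,v_{x'}$ are independent. Take a tuple from Lemma A.1, and abbreviate $v_i=v_{x_i}$ and $H_i=H_{x_i}$. Call $x$ *generic* if all $t_j(x)\ne0$.

**Step 1: reduction to diagonal operators.** For $i\ne j$, write $H_iv_j-H_jv_i=\alpha_{ij}v_i-\alpha_{ji}v_j$, and set $\alpha_{ii}=0$. Then $B(v_i,v_j)=H_iv_j-\alpha_{ij}v_i$ defines a symmetric bilinear map.

The operators $A_x=H_x-B(v_x,\cdot)$ still satisfy (6), and $A_{x_i}$ has range in $\mathbb Rv_i$. For generic $x$, it follows that $A_xv_i\in\operatorname{span}(v_i,v_x)$. Thus
$$A_x=D_x+v_x\langle\lambda_x,\cdot\rangle,\qquad D_xv_j=d_j(x)v_j,$$
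for some vector $\lambda_x$ and scalars $d_j(x)$.

**Step 2: a family of concurrent lines.** For generic $x,x'$ with independent gradients, (6) gives $D_{x'}v_x-D_xv_{x'}=\alpha v_x+\beta v_{x'}$. Dividing coordinate $j$ by $t_j(x)t_j(x')$, we obtain
$$\frac{d_j(x')-\alpha}{t_j(x')}=\frac{d_j(x)+\beta}{t_j(x)}.$$
So any two of the affine lines
$$\ell_x=\Big\{\Big(\frac{d_j(x)-s}{t_j(x)}\Big)_{j=1}^n:s\in\mathbb R\Big\}$$
either meet or are parallel.

By Lemma A.1, three of these lines have independent directions. They meet pairwise and are not coplanar, so they share a point $\gamma$. If some $\ell_x$ missed $\gamma$, the plane through $\ell_x$ and $\gamma$ would contain all three. Hence all the lines pass through $\gamma$, which means $d_j(x)=\gamma_jt_j(x)+\mu(x)$. Therefore
$$H_x=C(v_x)+\mu(x)I+v_x\langle\lambda_x,\cdot\rangle$$
for a linear map $C$.

**Step 3: symmetry.** Taking antisymmetric parts gives $v_x\wedge\lambda_x=T(v_x)$ for a linear $T$. Then $T(v_x)\wedge v_x=0$ for generic $x$, and by continuity for all $x$. Lemma A.2(ii) yields $\lambda_x=\theta+\nu(x)v_x$. Absorb $v_x\langle\theta,\cdot\rangle$ into $C$, whose values are then self-adjoint.

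The resulting identity extends by continuity to every $x$ with $v_x\ne0$, because $I$ and $v_x\otimes v_x$ are independent. By the chain rule, $H_x$ and $D^2F_x$ differ by a linear function of $dF_x$. This proves (3). ∎

## Appendix D: Proofs of Theorem 4.1 and Corollary 4.3

Clearly (b) implies (a), and (e) implies (d), which implies (c). By Lemma 3.1(i), any of the five hypotheses gives (B). By Lemma 3.1(ii), (B) gives (a)–(c) at every regular point. It remains to derive (e) at a regular $w_0$. Write $q_0=\pi(w_0)$.

**A criterion for minimality.** Suppose (2) holds, with $Q(0)=0$, $\nabla Q(0)=0$ and $\nabla^2Q\succ0$ on a ball $N$. For small $\varepsilon$, minimizers of $Q$ among the interpolants exist and lie near $0$. By the implicit function theorem, exactly one nearby interpolant satisfies the Lagrange condition
$$\nabla Q\in\operatorname{span}\{\phi(x_i)-b(x_i)\nabla Q\}_{i=1}^K.$$
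It therefore suffices to show that training ends with
$$\nabla Q(u)\in\operatorname{span}\{\phi(x_i)\}_{i=1}^K. \tag{7}$$
Indeed, if $\nabla Q=\sum_i\alpha_i\phi(x_i)$, then $\alpha$ is small and
$$\sum_i\alpha_i\big(\phi(x_i)-b(x_i)\nabla Q\big)=\Big(1-\sum_i\alpha_ib(x_i)\Big)\nabla Q,$$
which gives the Lagrange condition.

We work on a neighborhood of $w_0$ that consists of regular points and is a product of $N$ with a connected fiber of $\pi$. There are two cases.

### Case I: on each fiber, all the $g_w$ are proportional

Choose an analytic section of $\pi$ to obtain a metric $g$ on $N$, and let $L_x$ be the $g$-gradient of $F_x$. Then $d\pi(V_x)=\rho(w)L_x$ with $\rho>0$. So (B2) gives
$$[L_x,L_{x'}]\in\operatorname{span}(L_x,L_{x'}) \tag{8}$$
wherever the two fields are independent. Rescaling the fields preserves this property.

**Step 1: separating variables.** Take a tuple from Lemma A.1 at $q_0$. By (8) and Frobenius' theorem, any $n-1$ of its fields have a common first integral. This gives coordinates $s$, with $s(q_0)=0$, in which the $i$-th field is proportional to $\partial_i$.

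For generic $x$, write $L_x=\sum_ja_j\partial_j$, with all $a_j\neq0$ near $q_0$. By (8), the quantity $\xi_i=\partial_i\log|a_j|$ is the same for every $j\ne i$. Choosing $j\notin\{i,k\}$ shows that $\partial_k\xi_i=\partial_i\xi_k$, so $\xi=d\chi$ for some function $\chi$. Consequently
$$e^{-\chi}L_x=\sum_j\beta_j^x(s_j)\,\partial_j .$$
Fix a generic $x_0$, and reparameterize each $s_j$ so that $\beta_j^{x_0}=1$.

**Step 2: straightening all the fields.** The numbers $\beta_j^x(0)$ are proportional to $t_j(x)/t_j(x_0)$, so they are distinct for almost every $x$. For such $x$, applying (8) to $x_0$ and $x$ gives
$$(\beta_j^x)'=\alpha^x+\gamma^x\beta_j^x\qquad(1\le j\le n).$$
The functions $\alpha^x,\gamma^x$ are determined by any two of these equations. Using two indices different from $i$ shows that they do not depend on $s_i$. Hence they are constants.

For two such inputs, the bracket of the rescaled fields has coordinates
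$$\alpha^{x'}\beta_j^x-\alpha^x\beta_j^{x'}+(\gamma^{x'}-\gamma^x)\beta_j^x\beta_j^{x'}.$$
Suppose the fields are independent at $q_0$ and $\gamma^{x'}\ne\gamma^x$. Then (8) makes the three vectors $(1/t_j(x_0))_j$, $(1/t_j(x))_j$ and $(1/t_j(x'))_j$ linearly dependent. For fixed $x$, their minor on coordinates $1,2,3$ is a nontrivial combination of $1/t_1,1/t_2,1/t_3$, evaluated at $x'$. By Lemma A.1, it is nonzero for almost every $x'$. Thus all the $\gamma^x$ equal one constant $\gamma$.

If $\gamma\ne0$, replace $s_j$ by $(1-e^{-\gamma s_j})/\gamma$. In either case, each coefficient now has constant derivative $\alpha^x$. With $b(x)=-\alpha^x$, we obtain
$$L_x\ \parallel\ \phi(x)-b(x)s. \tag{9}$$
This holds near $q_0$, and hence on $N$ by analyticity. Normalizing $(\phi,b)$ to unit length and taking limits extends it to every $x$. If $\phi(x)=0$, then $L_x$ is radial and vanishes at $q_0$. So $\phi(x)\ne0$ whenever $V_x(w_0)\ne0$.

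**Step 3: the potential.** Let $\eta_j=g(\partial_j,\cdot)$ and $\omega_x=\sum_j(\phi_j(x)-b(x)s_j)\eta_j$. By (9), $\omega_x$ is proportional to $dF_x$, so $d\omega_x\wedge\omega_x=0$ near $q_0$ for generic $x$. Symmetry of $g$ gives $\sum_jds_j\wedge\eta_j=0$, and hence
$$d\omega_x=\sum_j(\phi_j(x)-b(x)s_j)\,d\eta_j.$$

Define $T$ pointwise and linearly by $T(\eta_j)=d\eta_j$. Then $T(dF_x)\wedge dF_x=0$ near $q_0$ for generic $x$, and by analyticity on all of $N$ for all $x$. Lemma A.2(ii) gives a unique, hence analytic, one-form $\theta$ with $d\eta_j=\theta\wedge\eta_j$ for every $j$.

Differentiating gives $d\theta\wedge\eta_j=0$ for every $j$. Since $n\ge3$, we have $d\theta=0$, say $\theta=d\tau$. Therefore $e^{-\tau}\eta_j=du_j$ for functions $u_j$ vanishing at $q_0$.

The Jacobian $\partial u/\partial s=e^{-\tau}g$ is symmetric and positive definite. So is its inverse, and hence $s=\nabla Q(u)$ with $Q(0)=0$ and $\nabla^2Q\succ0$. In the coordinates $u$,
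$$g=e^\tau\nabla^2Q,\qquad e^{-\tau}\omega_x=d\big(\phi(x)^\top u-b(x)Q(u)\big).$$
The second identity proves (2).

Along a short training path, (9) shows that $\dot s$ is a combination of the $\phi(x_i)$ and $s$. Since $s$ starts at zero, it stays in the span of the $\phi(x_i)$. This is (7).

### Case II: on some fiber, the $g_w$ are not all proportional

By analyticity, this happens on the fibers over a dense set of $q\in N$.

**Step 1: removing $\mu$.** Equation (3) is equivalent to the statement that, as functions of $x$,
$$\partial_a\partial_{a'}F-g_w(a,a')\mu-\nu\,\partial_aF\,\partial_{a'}F\in\mathcal T_w\qquad\text{for all }a,a'\in\mathbb R^n. \tag{10}$$
The space $\mathcal T=\mathcal T_w$ depends only on $q=\pi(w)$.

Compare (10) at two points of a fiber with nonproportional metrics $g,g'$. Choose a basis $a_i$ diagonalizing both, and put $\alpha_i=\partial_{a_i}F$. Then $(\nu-\nu')\alpha_i\alpha_j\in\mathcal T$ for $i\ne j$. By Lemma A.2(i), each $(\nu-\nu')\alpha_i$ is constant. The $\alpha_i$ are independent, so $\nu=\nu'$.

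Now $\mu g-\mu'g'$ has entries in $\mathcal T$, which forces $\mu\in\mathcal T$. We may therefore absorb $\mu g$ into $\Gamma$, obtaining
$$D^2F_x-\Gamma(dF_x)\ \parallel\ dF_x\otimes dF_x\qquad\text{for all }x. \tag{11}$$

This is a linear system for $\Gamma$, with coefficients analytic in $q$. The same use of Lemma A.2(i) shows that its homogeneous version has only the zero solution, at every $q$. Choose finitely many equations of full column rank at $q_0$. Their least-squares solution is analytic near $q_0$. It satisfies (11) on a dense set of $q$, and hence everywhere near $q_0$.

**Step 2: linear coordinates.** The map $\Gamma$ defines a torsion-free connection on $N$. By (11), each line field $\mathbb R\,dF_x$ is parallel. So each nonzero $dF_x$ is an eigenvector of every curvature operator.

These covectors include a basis and one further covector with no zero coordinate in that basis. The curvature is therefore scalar, of the form $\Omega(a,a')I$. The first Bianchi identity reads
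$$\Omega(a,a')a''+\Omega(a',a'')a+\Omega(a'',a)a'=0,$$
which gives $\Omega=0$ because $n\geq3$.

Take affine coordinates $u$ for this flat connection, with $u(q_0)=0$. Each $dF_x$ that is nonzero at $q_0$ has the constant direction $\phi(x)=\nabla_uF_x(0)$. This proves (2) with $b=0$.

**Step 3: brackets in arbitrary directions.** Regard $u$ as a function of $w$. For $v\in\mathbb R^n$, put $Z_v=P\nabla_w(v^\top u)$. Then $Z_vu=\Theta_wv$, where $\Theta_w=Du\,P\,Du^\top\succ0$. Near $w_0$, the field $V_x$ is a nonzero multiple of $Z_{\phi(x)}$ whenever $\phi(x)\ne0$.

Let $\Pi$ be a hyperplane spanned by $n-1$ vectors $\phi(x_i)$. Take $z,v\in\Pi$, and let $Y(z,v)$ be an iterated bracket of $Z_z$ and $Z_v$. It is a combination, with function coefficients, of the $V_{x_i}$ and their brackets. So (B) gives $\Theta_w^{-1}Y(z,v)u\in\Pi$ near $w_0$, and by analyticity throughout our neighborhood.

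By Lemma A.2(iii), the polynomial
$$\det\big(\Theta_w^{-1}Y(z,v)u,\ z,\ v,\ v_3,\dots,v_{n-1}\big)$$
in $(z,v,v_3,\dots,v_{n-1})$ vanishes on an open set, and hence identically. For all independent $z,v$, we conclude that
$$\Theta_w^{-1}Y(z,v)u\in\operatorname{span}(z,v). \tag{12}$$

**Step 4: the potential.** For small $z$, let $w(z)=\exp(Z_z)w_0$ be the time-one flow, and put $U(z)=u(w(z))$. Since $DU(0)=\Theta_{w_0}$, this map has an analytic local inverse $z(u)$. Variation of constants gives
$$\partial_vw(z)=\int_0^1\big(\exp(tZ_z)_*Z_v\big)(w(z))\,dt.$$
The integrand is analytic in $t$, and its Taylor coefficients at zero are multiples of $Z_v$ and of iterated brackets of $Z_z,Z_v$. By (12), the invertible matrix $A=\Theta_{w(z)}^{-1}DU(z)$ satisfies $Av\in\operatorname{span}(z,v)$ for all $v$ independent of $z\neq0$.

Thus $A$ and $A^{-1}$ preserve every plane containing $z$. They preserve $\mathbb Rz$ and act as scalars on the quotient by it. So $A^{-1}=cI+za^\top$, and
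$$Dz(u)=c\,\Theta_{w(z)}^{-1}+z\,\tilde a^\top$$
for some vector $\tilde a$. The first term is symmetric. The one-form $\zeta=\sum_jz_j(u)\,du_j$ therefore satisfies $\zeta\wedge d\zeta=0$.

We now apply Malgrange's theorem [17]: if a germ of a holomorphic one-form $\zeta$ satisfies $\zeta\wedge d\zeta=0$ and its zero set has codimension at least three, then $\zeta=\lambda\,dQ$ for holomorphic germs $\lambda,Q$ with $\lambda(0)\ne0$. Our form has an isolated complex zero, since $Dz(0)$ is invertible, and $n\ge3$.

Normalize $\lambda(0)=1$ and $Q(0)=0$, and take real parts in $dQ=\zeta/\lambda$. We obtain a real analytic $Q$ whose gradient is a positive multiple of $z(u)$, with $\nabla^2Q(0)=\Theta_{w_0}^{-1}\succ0$.

Finally, consider data with independent inputs and small $\varepsilon$. By the inverse function theorem, some small $z\in\operatorname{span}\{\phi(x_i)\}$ makes $w(z)$ an interpolant. The curve $\exp(tZ_z)w_0$ is a short training path. By Lemma 3.1(ii), its final predictor is that of gradient flow. Hence (7) holds, which completes the proof of Theorem 4.1. ∎

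*In both cases, the representation (2) used only (B2).*

### Proof of Corollary 4.3

Assume statement 1. Repeat the proof of Lemma 3.1(i) with each coordinate of $w$ in place of $f_x$. This gives $[V_x,V_{x'}]^\perp=0$ for independent pairs, so $E_w$ is integrable near each regular point. The map $\pi$ identifies the leaf through $w_0$ with $N$. The induced metric satisfies (8), so Case I gives statement 2 and the mirror flow equation.

Conversely, statement 2 gives (9) with $s=\nabla Q(u)$. Every short training path therefore satisfies (7). This determines the interpolant $u$, and hence the parameter on the leaf. ∎

## Appendix E: Proof of Theorem 4.4

Let $X_1,X_2$ be the combinations of $V_{x_1},V_{x_2}$ with $X_if_{x_j}=\delta_{ij}$. Their bracket annihilates $f_{x_1}$ and $f_{x_2}$, and it equals $[V_{x_1},V_{x_2}]/\det G$ modulo $V_{x_1},V_{x_2}$. Hence $[X_1,X_2]f_x=\kappa$ at $w_0$.

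Along a training path, put $e_i=f_{x_i}(w)-f_{x_i}(w_0)$, so that $\dot w=\dot e_1X_1+\dot e_2X_2$. Integrating twice shows that the final prediction is
$$f_x+\sum_i\varepsilon_iX_if_x+\frac12\sum_{i,j}\varepsilon_i\varepsilon_jX_iX_jf_x+\kappa\mathcal A+O(\|\varepsilon\|^3).$$
Here all coefficients are evaluated at $w_0$, and $\mathcal A=\frac12\int\det(e,de)$. Freezing $G$ at $w_0$ changes $\mathcal A$ by $O(\|\varepsilon\|^3)$.

With $G$ frozen, the ORFit flow follows straight segments from $0$ to $GM\varepsilon/\operatorname{tr}(GM)$ and then to $\varepsilon$. For gradient flow, $r=e-\varepsilon=-\exp(-tGM)\varepsilon$, so
$$\mathcal A=\frac12\int\det(r,dr)=-\frac12\int_0^\infty e^{-t\operatorname{tr}(GM)}\det(\varepsilon,GM\varepsilon)\,dt.$$
In both cases $\mathcal A=-\det(\varepsilon,GM\varepsilon)/(2\operatorname{tr}(GM))$, which proves (4).

Suppose $\kappa G_{12}\ne0$. For $\varepsilon=(\delta,0)$, the area is
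$$-\frac{\delta^2m_1G_{12}}{2(m_1G_{11}+m_2G_{22})}.$$
It takes distinct values for distinct ratios $m_1:m_2$, so (a)–(d) fail.

To avoid multiplicities, train on the first datapoint alone with $\varepsilon_1=\delta G_{11}$, and let $y_2$ be the resulting prediction at $x_2$. Then $\varepsilon=\delta(G_{11},G_{12})+O(\delta^2)$. A regularizer that selects this predictor for the first datapoint must also select it for both.

This predictor is the output of the ORFit flow in the order $(1,2)$, whose area is $O(\delta^3)$. Gradient flow on both points has area
$$-\frac{\delta^2G_{12}\det G}{2\operatorname{tr}G}+O(\delta^3),$$
so it returns a different predictor.

Finally, $(\det G)^2\kappa$ extends analytically to $\mathcal W\times\mathcal X^3$. If it vanishes on a set of positive measure, then (B2) holds everywhere, and Appendix D gives (2) at every regular point. Also $G_{12}\ne0$ almost everywhere, since the kernel is analytic and is not identically zero on the diagonal. ∎

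## Appendix F: Proof of Theorem 6.1

The space $\mathcal T_w$ contains $1$ and the components of $h$. If it is not rich, these components are rational functions of one scalar on an open set. Then $\partial h/\partial x$ has rank at most one for that $w$. Hence almost every $w$ is regular. Almost every predictor is also nonconstant.

Suppose (B2) holds at such a $w$ for some $P$, so that (10) holds. Use the coordinates $q=\pi(w)$, which are the predictions at $n$ fixed inputs. Shifting and scaling the last layer gives
$$F_x(q+t\mathbf 1)=F_x(q)+t,\qquad F_x((1+t)q)=(1+t)F_x(q).$$
Thus $D^2F_x$ annihilates the directions $\mathbf 1$ and $q$. The first derivatives in these directions are $1$ and $F_x$.

We apply (10) three times.

1. Take $a=\mathbf 1$ and $a'$ orthogonal to $\mathbf 1$ for $g_w$. Then $\nu$ multiplies a hyperplane of $\mathcal T_w$ into $\mathcal T_w$, so $\nu$ is constant by Lemma A.2(i).
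2. Take $a=a'=\mathbf 1$. Since $1\in\mathcal T_w$, we get $\mu\in\mathcal T_w$.
3. Take $a=q$. Then $\nu F\,\mathcal T_w\subset\mathcal T_w$, so $\nu F$ is constant. The predictor is nonconstant, and hence $\nu=0$.

All second derivatives of $F$ at $q$ therefore lie in $\mathcal T_w$. They vanish at the $n$ inputs defining $\pi$, because $F_{x_j}(q)=q_j$. A tangent feature vanishing at these inputs is zero, so $D^2F_x(q)=0$ for all $x$.

This last condition does not involve $P$. If it held on a set of $w$ of positive measure, $F$ would be affine in $q$ on some neighborhood. By analyticity, all predictors would then lie in one finite-dimensional space, contrary to assumption.

So (B2) fails for every $P$ at every $w$ outside one null set. At each such $w$, analyticity in the inputs gives $\kappa G_{12}\ne0$ almost everywhere, and Theorem 4.4 applies. ∎

**The example of Section 5.2.** Differentiating (2) twice would give (10), with $\nabla^2Q$ in place of $g_w$. Taking $a=\mathbf 1$ or $a=q$, and $a'$ orthogonal to $a$, shows that each of $\nu$ and $\nu F$ multiplies a hyperplane of $\mathcal T_w$ into $\mathcal T_w$.

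A nonzero rational function of degree $l$ maps a subspace of dimension at most $n-l$ of the polynomials of degree less than $n$ into that same polynomial space. So both multipliers have degree at most one. Since $F$ has degree $J\ge3$ in $x$, this forces $\nu=0$.

Taking $a=a'=\mathbf 1$ then gives $\mu\in\mathcal T_w$, so all second derivatives lie in $\mathcal T_w$. But $\partial^2f/\partial p_1^2$ has a triple pole, a contradiction.
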